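# On deciding completeness of pruned function-free logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning an SLD-tree may remove answers required by a specification. Existing methods give sufficient conditions under which this does not happen. We ask whether it can be decided, for function-free programs and finite specifications. The answer depends on the selection rule.

Under the Prolog selection rule the problem is decidable in elementary time, both for pruning by clause selection and for the cut. If atoms may be delayed, and the leftmost non-delayed atom is selected, it stays decidable but becomes non-elementary (TOWER-complete). If any atom may be selected, completeness under clause selection is undecidable, already for two subprograms with at most binary predicates. In this last setting, no sound method with mechanically checkable proofs can establish every true claim that all finite pruned trees are complete.

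## 1 Introduction

A logic program is complete when it yields every answer that its specification demands. For SLD-resolution this is a property of the clauses alone. Practical programs also delay atoms and prune the search, and then answers can be lost.

Drabent [5] gave sufficient conditions for completeness under two kinds of pruning: clause selection, and the cut in the last clause of a procedure. He treats the cut only under the Prolog selection rule, because of its interaction with delays, and proposes automating the proofs as future work. The later paper [7] admits arbitrary cuts and again leaves delays open.

We study how far automation can go. With function symbols, completeness is undecidable even without pruning. So we consider function-free programs. Without pruning and delays, their completeness is a matter of Datalog evaluation [4]. Any further difficulty is thus due to control. We obtain the following classification.

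| Selected atom | Clause selection | The cut |
|---|---|---|
| leftmost | elementary | elementary |
| leftmost non-delayed | TOWER-complete | TOWER-complete |
| arbitrary | undecidable | not considered |

A function-free subgoal shares boundedly many variables with the rest of the query, and each can be bound only once. So the two can exchange only boundedly many messages. This is the reason for decidability in the second row. The bound on messages also holds in the third row. There, however, the order in which choices are made carries enough information to simulate a Turing machine.

*Related work.* Sufficient conditions for completeness of pruned trees are developed in [5,6,7]. We know of no published decidability result for completeness under pruning combined with delays.

The closest results concern games. Muscholl, Schwentick and Segoufin [12] show that context-free rewriting games are undecidable when positions are chosen freely, and decidable when they are chosen from left to right. Their winning condition inspects the whole current word. In our undecidable game a clause sees only the atom to which it is applied, and success does not depend on the order of the steps.

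Synchronizing two independent processes by forbidding certain pairs of states is an idea used by Kahlon and Gupta [10]. Here the prohibition has to be enforced by unification. Our way of doing so was suggested by the game reading of Whitman's theory of free lattices [9,17].

The decidability proof summarizes subgoals in the spirit of Walukiewicz's treatment of pushdown games [16]. Multi-stack games with a bounded number of phases or context switches are known to be decidable and non-elementary [2,11,14]. In our setting neither the number of coroutines nor the total number of switches is bounded. The lower bound, like that of [2], starts from logic on words. For the cut we use a continuation semantics, as in [3].

*Preliminaries.* Terminology follows [1]. All programs are finite and **function-free**: each term is a variable or a constant. The same holds for queries. Initial queries are atomic. A specification $S$ is a finite set of ground atoms, and the **required instances** of a query are its instances in $S$. An answer **yields** an atom if the atom is an instance of it. A tree is **complete** w.r.t. $S$ if each required instance of its root is yielded by an answer of the tree [5].

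A function is *elementary* if it is bounded by a tower of exponentials of fixed height. TOWER is the class of problems solvable in time bounded by a tower of elementary height. Hardness for TOWER refers to elementary reductions [13].

Sect. 2 states the problems and recasts them as a game. Sect. 3 deals with arbitrary selection rules, and Sect. 4 with delays and the cut. A discussion follows. Two proofs are placed in the Appendix.

## 2 Pruning as a game

Let $\Pi_1,\dots,\Pi_n$ be definite programs. A **csSLD-tree** [5] is built like an SLD-tree, except that in each non-empty node both an atom and one program $\Pi_i$ are selected. The children are the resolvents with the clauses of $\Pi_i$. As in [6], the selection may depend on the path to the node. We do not allow selecting the empty program, unless it is one of the $\Pi_i$.

**Definition 1.** Given $\Pi_1,\dots,\Pi_n$, a query $Q$ and a specification $S$:

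- the **completeness problem** asks whether all csSLD-trees for $Q$ are complete w.r.t. $S$;
- the **semi-completeness problem** asks whether all the finite ones are.

When the selection is restricted, only the trees obeying the restriction are considered.

The second name follows the notion of semi-completeness in [5]. For pruned trees, the selection rule matters even if nothing is delayed.

*Example 2.* Let both $\Pi_1$ and $\Pi_2$ contain
$$top\leftarrow p(X),q(X).\qquad q(a).\qquad q(b).$$
Add $p(a)$ to $\Pi_1$ and $p(b)$ to $\Pi_2$. Under the Prolog rule, every csSLD-tree for $top$ has a success. Now select $q(X)$ first, then use $\Pi_2$ for the child $p(a)$ and $\Pi_1$ for the child $p(b)$. The tree is finite and has no success.

Fix a required instance $A$ of $Q$. Two players build a derivation from $Q$. A **move** of *Pruner* selects an atom and a program. A **reply** of *Prover* chooses an applicable clause of that program. A play is a **win** if it ends in a success whose answer yields $A$. Any other finished play is a **loss**, in particular one in which Prover has no reply. An infinite play is neither.

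**Lemma 3.**

1. Every tree has an answer yielding $A$ iff Prover can force a win.
2. Some finite tree has no such answer iff Pruner can force a loss.

An outcome that can be forced can be forced within a bounded number of moves.

*Proof.* A tree is the same as a strategy of Pruner, and its branches are the plays following that strategy. Both players always have finitely many options. So König's lemma gives part 2 and the last claim.

If Prover can force a win then every tree contains a winning branch. Conversely, consider an unfinished position from which he cannot. Pruner then has a move such that every reply leads to a position from which he still cannot. These moves define a tree without a winning branch. ∎

## 3 Arbitrary selection rules

**Theorem 4 (Undecidability).** For function-free programs, ground queries and unrestricted selection, the completeness problem is $\Sigma^0_1$-complete and the semi-completeness problem is $\Pi^0_1$-complete.

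Hardness holds for $n=2$, predicates of arity at most 2, and instances in which every csSLD-tree built under the Prolog rule is complete.

Membership in the two classes follows from Lemma 3. We prove hardness with many programs first, and then reduce their number to two.

### 3.1 Encoding a queue machine

A *queue machine* has a finite alphabet $\Gamma$ and finitely many states. These include a non-final initial state $s_0$ and two final states $yes$ and $no$. For each non-final $s$ and each $a\in\Gamma$ it has a transition $\delta(s,a)=(s',u)$ with $u\in\Gamma^+$. The transition takes a configuration $(s,ax)$ to $(s',xu)$.

Such a machine simulates a Turing machine by keeping the tape in the queue and rotating it. So we can fix a machine for which the non-empty inputs leading to $yes$, and those leading to $no$, form two $\Sigma^0_1$-complete sets.

We use binary predicates $c_a$ for $a\in\Gamma$, and unary predicates $r_0,r_1$. There are two kinds of constants, where $j\in\{0,1\}$:

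- *control constants* $\langle s,j\rangle$, for all states $s$;
- *signals* $e_0,e_1,f_0,f_1,g_0,g_1$, and $\rho_{s,a,j}$ for non-final $s$ and $a\in\Gamma$.

For $m\ge1$, let $K(s,j,a_1\cdots a_m,i)$ be the query
$$c_{a_1}(\langle s,j\rangle,X_1),\ c_{a_2}(X_1,X_2),\ \dots,\ c_{a_m}(X_{m-1},X_m),\ r_i(X_m).$$
Its first atom is the **reader**, its last atom is the **writer**, and the others are **inner**. The bits $i,j$ tell whose turn it is: the writer's if $i=j$, and the reader's otherwise.

In the clauses below, $s$ ranges over non-final states, $a$ over $\Gamma$, $z$ over signals, and $i,j$ over $\{0,1\}$. Every program contains the **common clauses**
$$\begin{array}{lll}
(1)& c_a(z,z). &\\
(2)& c_a(\langle s,j\rangle,z). & z\in\{e_0,e_1,\rho_{s,a,j}\}\\
(3)& r_i(z). & z\in\{f_0,f_1,g_i\}\\
(4)& c_a(\langle yes,j\rangle,z). &
\end{array}$$
It also contains $top\leftarrow K(s_0,0,x,0)$, where $x$ is the input of the machine. The query is $top$, and $S=\{top\}$.

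For $b\in\{0,1\}$, the **test program** $T_b$ has in addition
$$(5)\qquad c_a(e_b,f_b).\qquad c_a(\langle s,j\rangle,f_b).\qquad r_i(e_b).$$

For each transition $\delta(t,d)=(t',d_1\cdots d_l)$, the **step program** $U_{t,d}$ has in addition
$$\begin{array}{lll}
(6)& c_a(e_0,f_0). &\\
(7)& c_a(\langle s,j\rangle,\langle s',1-j\rangle). & s' \text{ the state in } \delta(s,a)\\
(8)& c_a(\langle s,j\rangle,g_j). &\\
(9)& r_i(X_0)\leftarrow c_{d_1}(X_0,X_1),\dots,c_{d_l}(X_{l-1},X_l),\,r_{1-i}(X_l). &\\
(10)& r_i(\rho_{s,a,j}). & (s,a,j)\ne(t,d,i)
\end{array}$$

Consider $K(s,j,a_1\cdots a_m,i)$ with $s$ non-final and $\delta(s,a_1)=(s',u)$. We call the following moves and replies **proper**.

- If $i=j$, the proper move selects the writer and $U_{s,a_1}$. The proper reply is (9). It leads to $K(s,j,a_1\cdots a_mu,1-j)$.
- If $i\ne j$, a proper move selects the reader and any step program. The proper reply is (7). For $m\ge2$ it leads to $K(s',i,a_2\cdots a_m,i)$.

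In proper play the two cases alternate, and $m\geq2$ in the second because a non-empty word has just been appended. Two rounds simulate one step of the machine.

### 3.2 Neither player can deviate

**Claim A.** Prover can force a win after an improper move in $K(s,j,a_1\cdots a_m,i)$ with $s$ non-final. He can do so after any move if $s=yes$.

*Proof.* Say that the reader *accepts* the signals available to it in (2) or (4), and the writer those available to it in (3).

Suppose that Prover removes the selected atom by a unit clause, so that:

- its left variable, if any, becomes a signal accepted by the reader;
- its right variable, if any, becomes a signal accepted by the writer.

Here the reader has only a right variable, and the writer only a left one. Assign the first signal to all variables further left, and the second to all variables further right. Every remaining atom becomes a common unit clause. Prover wins by always replying with that clause.

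For non-final $s$, the table lists all improper moves and a reply of this form to each.

| Move | Reply |
|---|---|
| inner atom, any program | $c_a(e_b,f_b)$, from (5) or (6) |
| reader, $T_b$ | $c_{a_1}(\langle s,j\rangle,f_b)$ |
| writer, $T_b$ | $r_i(e_b)$ |
| reader, a step program, $i=j$ | $c_{a_1}(\langle s,j\rangle,g_j)$ |
| writer, $U_{t,d}$, $(t,d,i)\ne(s,a_1,j)$ | $r_i(\rho_{s,a_1,j})$ |

For $s=yes$, inner atoms are treated in the same way. If the reader or the writer is selected, Prover uses the signal $f_0$, which both accept. ∎

**Claim B.** Pruner can force a loss after an improper reply to a proper move.

*Proof.* Let $i=j$. An improper reply uses (3) or (10). It removes the writer and binds $X_m$ to a signal $z$ that the reader does not accept. Pruner chooses $b$ with $z\ne f_b$. He selects the remaining atoms from right to left, always with $T_b$.

An inner atom $c_a(X,z)$ can then be resolved only by (1), which binds $X$ to $z$, or by (2) or (4), which bind $X$ to a control constant. In the latter case the next atom fails, as no clause of $T_b$ has a control constant as its second argument. Otherwise $z$ arrives at the reader, which fails.

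Let $i\neq j$. An improper reply uses (2) or (8). It removes the reader and binds $X_1$ to some $z\in\{e_0,e_1,\rho_{s,a_1,j},g_j\}$. The writer accepts none of these. Pruner chooses $b$ with $z\ne e_b$ and selects the atoms from left to right, always with $T_b$. Only (1) applies to the inner atoms. So $z$ arrives at the writer, which fails. ∎

*Proof of Th. 4.* Let each player play properly until the other deviates, and then apply Claim A or B. In state $yes$ Prover applies Claim A. In state $no$ Pruner selects the reader, to which no clause applies.

Prover's strategy forces a win if the machine reaches $yes$, and avoids a loss if the machine runs forever. Pruner's strategy forces a loss if the machine reaches $no$, and avoids a win if it runs forever. By Lemma 3:

- all trees are complete iff the machine reaches $yes$;
- all finite trees are complete iff it does not reach $no$.

Under the Prolog rule, the first move in $K(s_0,0,x,0)$ selects the reader. This move is improper, so all such trees are complete by Claim A.

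It remains to replace the programs, say $P_1,\dots,P_N$, by two. Give each predicate $p$ copies $p_{[1]}=p,\ p_{[2]},\dots,p_{[N]}$. Let $P'_h$ be $P_h$ with each head predicate $p$ renamed to $p_{[h]}$. Put
$$\Pi_1=\{\,p_{[h]}(\bar X)\leftarrow p_{[h+1]}(\bar X)\mid p \text{ a predicate},\ h<N\,\}\cup P'_N,\qquad \Pi_2=\textstyle\bigcup_h P'_h .$$
Pruner imitates selecting $P_h$ by raising the index to $h$ and then selecting $\Pi_2$. Prover can follow his old strategy, ignoring the steps that only raise an index. Only finitely many such steps can occur in a row. So the strategies of both players carry over with the same outcomes. Plays under the Prolog rule correspond to plays under the Prolog rule. ∎

### 3.3 Variants

A selection rule is *fair* if every atom of an infinite derivation is eventually selected.

**Corollary 5.** For function-free programs:

1. For each fixed fair selection rule, the semi-completeness problem is undecidable.
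2. Both problems are undecidable when only the choice of atoms is free, and the program is determined by whether the first argument of the selected atom is a variable.
3. With unrestricted selection, the completeness problem is undecidable even for two logically equivalent programs.

*Proof.* We modify the programs $\Pi_1,\Pi_2$ of Th. 4.

1. Add a third program with the clauses $p(\bar X)\leftarrow p(\bar X)$. Pruner uses it until the rule selects the atom he wants. By fairness, each wait is finite. So a finite tree without success for $\Pi_1,\Pi_2$ gives one under the fixed rule. For the converse, delete the idle steps.

2. Let both new programs contain $set(1)$ and, for each old predicate $p$, the clause $p(\bar X)\leftarrow p'(B,\bar X),set(B)$. For each clause $p(\bar t)\leftarrow G$ of $\Pi_i$, put $p'(B,\bar t)\leftarrow G$ into the $i$-th new program, with $B$ a new variable. The first program is used iff the selected atom has a variable as its first argument. Pruner obtains $\Pi_1$ by selecting $p'$ before $set(B)$, and $\Pi_2$ by the opposite order. Prover ignores the auxiliary steps. They never fail, and only finitely many occur in a row.

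3. Take new nullary predicates $u,v$. Add $p(\bar X)\leftarrow u$ to both programs, for every old $p$. Add $u\leftarrow v$ and $v$ to $\Pi_1$, and add $v\leftarrow u$ and $u$ to $\Pi_2$. Each program now entails every atom, so the two are equivalent. Once $u$ appears in a query, Pruner can alternate between $u$ and $v$ forever. So Prover can force a win iff he could before. ∎

The pruning in part 2 is of the kind used in the SAT solver discussed in [5], where an instantiation test chooses between two clauses. The arity bound of Th. 4 cannot be lowered (see the Appendix for a proof):

**Proposition 6.** For function-free programs with predicates of arity at most 1, ground queries and unrestricted selection, both problems are decidable.

## 4 Delays and the cut

### 4.1 Decidability

**Definition 7.** A **delay condition** tells which atoms are **ready**. A **pruning condition** assigns to each atom a non-empty set of programs $\Pi_i$ that may be selected for it. Both are given, for each predicate, by Boolean combinations of tests on the arguments: being a variable, being a given constant, or being identical to another argument.

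Under **leftmost scheduling**, the leftmost ready atom is selected, and the clause body takes its place in the query. A non-empty query with no ready atom is a leaf and gives no answer.

If all atoms are ready, this is the Prolog rule. Lemma 3 and its proof apply unchanged when Pruner's moves are restricted in this way.

For the cut, we take one program with ordered clauses, whose bodies may contain `!` anywhere. The cut is always ready. The tree is searched depth-first. Selecting a cut discards all untried alternatives created since the step that introduced it, including those of that step. The **completeness problem for the cut** asks whether each required instance is yielded by an answer that the search reaches.

*Example 8.* Consider
$$top\leftarrow p(X,Y),q(X),r(Y).\qquad p(a,1).\quad p(a,2).\qquad q(X)\leftarrow s(X),!.\qquad s(a).\quad r(2).$$
Without delays, $top$ succeeds. Now delay $p$ until its first argument is a constant. Then $p$ is selected after $s(X)$ and before the cut. The cut discards the second clause for $p$, and the answer is lost.

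**Theorem 9 (Decidability).** For function-free programs under leftmost scheduling, the following problems are in TOWER:

- completeness and semi-completeness for clause selection, with any delay and pruning conditions;
- completeness for the cut, with any delay condition.

They are decidable in elementary time if the arity of predicates is bounded by a constant, and also if there are no delays.

No termination assumption is made. The proof, given in the Appendix, shows that a subgoal has only finitely many behaviours that its context can distinguish. This bounds the depth of recursion that has to be examined.

### 4.2 The cost of delays

**Theorem 10 (Lower bound).** The three problems of Th. 9 are TOWER-hard. This holds when the only delays are for a first argument to become a constant and, for clause selection, with two freely selectable programs.

*Proof.* Satisfiability of first-order sentences over non-empty finite binary words, with the order of positions, is TOWER-hard [13,15]. It reduces in elementary time to the following problem.

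> (∗) Given an even $k\ge2$ and a complete deterministic finite automaton $\mathcal A$ over $\{0,1\}^k$, is there an $m\ge1$ such that
> $$\exists x_1\,\forall x_2\cdots\exists x_{k-1}\,\forall x_k\in\{0,1\}^m:\ \mathcal A\text{ accepts the word with tracks }x_1,\dots,x_k\ ?$$

The reduction is standard. Put the sentence in prenex form, let $x_1$ be the word, and represent each position variable by a track with exactly one 1. Move these side conditions into the matrix, and add dummy quantifiers to obtain alternation. The matrix is a Boolean combination of conditions with automata of constant size, so $\mathcal A$ is of exponential size.

For $u\in\{0,1\}^i$ with $0\le i\le k$, let the predicate $cell_u$ have $k+1-i$ left arguments followed by as many right arguments. A $cell$ atom is ready iff its first argument is a constant. All other atoms are ready. Let $q_0$ and $\delta$ be the initial state and the transition function of $\mathcal A$. Take the clauses
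$$\begin{array}{ll}
chain(\bar X,\bar Y)\leftarrow cell_\varepsilon(\bar X,\bar Y).&\\
chain(\bar X,\bar Z)\leftarrow cell_\varepsilon(\bar X,\bar Y),\,chain(\bar Y,\bar Z).&\\
cell_u(go,\bar X,go,\bar Y)\leftarrow cell_{ub}(\bar X,\bar Y).& |u|<k,\ b\in\{0,1\}\\
cell_u(q,q').& |u|=k,\ q'=\delta(q,u)\\
set(go).\qquad start(q_0).&\\
final(q).& q\text{ accepting}
\end{array}$$
and, with $\bar X=X_1,\dots,X_{k+1}$ and $\bar Z=Z_1,\dots,Z_{k+1}$,
$$top\leftarrow chain(\bar X,\bar Z),\,set(X_1),\dots,set(X_k),\,start(X_{k+1}),\,final(Z_{k+1}).$$
The query is $top$, and $S=\{top\}$.

A derivation first builds a chain of $m$ waiting cells. Resolving $set(X_i)$ wakes the first cell. It chooses a bit, wakes the next cell, and waits again. This *pass* chooses $x_i$. It ends before the next atom of the $top$ clause is selected, since the cells stand to the left of that atom. A last pass runs $\mathcal A$.

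*Completeness.* In the even passes, put the clause for bit $b$ into $\Pi_{b+1}$ only. Put all other clauses into both programs. Then Prover chooses $m$ and the odd tracks, and Pruner chooses the even ones. Prover can force a win iff (∗) holds.

*Semi-completeness.* Divide instead the two $chain$ clauses and the clauses of the odd passes between the programs. Let $final$ hold for the non-accepting states. Pruner can now force a loss iff (∗) holds. This suffices, as TOWER is closed under complement.

*The cut.* Use all the clauses of the first display, in that order. Add the following, where $fail$ has no clauses:
$$\begin{array}{ll}
ex_i(\bar X,Z)\leftarrow set(X_i),\,neg_{i+1}(\bar X,Z). & 1\le i\le k\\
ex_{k+1}(\bar X,Z)\leftarrow start(X_{k+1}),\,final(Z).&\\
neg_i(\bar X,Z)\leftarrow ex_i(\bar X,Z),\,!,\,fail.\qquad neg_i(\bar X,Z). & 2\le i\le k+1
\end{array}$$
$$top\leftarrow chain(\bar X,\bar Z),\,ex_1(\bar X,Z_{k+1}),\,set(X_2),\dots,set(X_k),\,start(X_{k+1}).$$
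Pass $i$ runs during the call of $ex_i$, and backtracking into it enumerates all values of $x_i$. The procedure $neg_i$ succeeds iff $ex_i$ fails, and it leaves the cells as they were. By downward induction on $i$, the call of $ex_1$ succeeds iff
$$\exists x_1\neg\exists x_2\neg\cdots\exists x_k\neg\,(\mathcal A\text{ accepts}).$$
As $k$ is even, this is the condition in (∗). The remaining atoms of the $top$ clause run the cells to the end, and they always succeed. The lengths $m$ are tried in increasing order, each in finite time. So the search reaches a success iff (∗) holds. ∎

## 5 Discussion

*Proof methods.* The instances provable by a method with mechanically checkable proofs form a recursively enumerable set. By Th. 4 the semi-complete instances do not. So every sound method of this kind misses some function-free instances, whatever specifications or annotations it uses.

*The role of termination.* The theorem on clause selection in [5] assumes covering, compatibility, and a termination condition. In Cor. 5.3 the first two hold, with the set of all ground atoms as the specification for each program. Hence the third cannot be replaced by a decidable condition that is both necessary and sufficient.

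*Scheduling.* For unpruned trees, fair selection rules are the best at detecting finite failure. For verifying pruned trees they are harder to handle than leftmost scheduling: semi-completeness is decidable under the latter, and undecidable under every fair rule.

*Future work.* Th. 9 concerns leftmost scheduling. Prolog systems often run simultaneously woken goals in another order, and we have not treated such orders. We have also not determined the exact complexity of the elementary cases.

**Conclusion.** For function-free programs, completeness under clause selection or the cut can be decided in the presence of delays, provided that scheduling is leftmost. The cost is necessarily non-elementary. With free selection of atoms, completeness under clause selection is undecidable, although the declarative semantics of the programs is easy to compute.

## Appendix

We prove Th. 9 and then Prop. 6.

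### Bounding the recursion

There are finitely many required instances, so it suffices to treat one, say $A$. We append to $Q$ an atom $ans(\bar X)$ listing its variables. This atom is never ready, and it records the answer.

Let $\mathbb B=\{0,\frac12,1\}$. Give each program atom a **depth**, written $p^d(\bar t)$ with $d\geq0$. Resolving an atom of depth $d\ge1$ introduces body atoms of depth $d-1$. Delay and pruning conditions ignore depths. Each cut carries a **mark** from $\mathbb B$ instead of a depth.

Let $G_C$ be the resolvent of $G$ with clause $C$. For $\varphi\in\mathbb B$ define $val(G,\varphi)\in\mathbb B$ as follows.

- **(V1)** If no atom is ready, the value is 1 when $G$ consists of the $ans$ atom alone and the recorded answer yields $A$. Otherwise it is $\varphi$.
- **(V2)** If the selected atom has depth 0, the value is $\frac12$.
- **(V3)** If a cut with mark $\psi$ is selected, the value is $val(G',\psi)$, where $G'$ is $G$ without that cut.

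In the remaining case the rule depends on the kind of pruning.

- **(V4)** For clause selection, the value is $\min_i\max_C val(G_C,0)$. Here $i$ ranges over the permitted programs, $C$ over the applicable clauses of $\Pi_i$, and $\max\emptyset=0$.
- **(V5)** For the cut, let $C_1,\dots,C_r$ be the applicable clauses, in order. Mark the cuts they introduce by $\varphi$. Put $\varphi_{r+1}=\varphi$ and $\varphi_j=val(G_{C_j},\varphi_{j+1})$. The value is $\varphi_1$.

Let $b\geq1$ bound the length of clause bodies. Give **weight** $(b+1)^{d+1}$ to an atom of depth $d$, weight 1 to a cut, and weight 0 to $ans$. Each step lowers the total weight. So $val$ is well defined, and
$$v_d=val\big((Q^d,ans(\bar X)),\,0\big)$$
is computable in time elementary in $d$ and the input size.

**Lemma 11.** For clause selection, Prover can force a win iff $v_d=1$ for some $d$, and Pruner can force a loss iff $v_d=0$ for some $d$. For the cut, the search reaches an answer yielding $A$ iff $v_d=1$ for some $d$.

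*Proof.* For clause selection, induction on weight shows that value 1 means that Prover can force a win without an atom of depth 0 being selected. Value 0 means the same for Pruner and a loss. By Lemma 3, forcing takes a bounded number of moves, so a large enough $d$ imposes no restriction.

For the cut, let the search halt with result 1 at the first answer yielding $A$, with $\frac12$ on selecting an atom of depth 0, and with 0 when no alternative is left. Call the *result of a stack* of alternatives the result obtained by backtracking into it.

Let $\varphi$ be the result of the current stack. Mark each cut of the current query $G$ by the result of the stack as it was just before the step that introduced the cut. By induction on weight, the result of the search is then $val(G,\varphi)$: rule (V5) pushes the alternatives, and (V3) restores the earlier stack.

Restoring a stack is indeed the same as discarding alternatives. A cut is always ready, so any cut introduced after it, while it is pending, stands to its left and is executed first. Hence the stack saved for a pending cut is always a bottom part of the current stack.

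Finally, a search that reaches the answer does so in finitely many steps. For large $d$ these steps select no atom of depth 0. ∎

The rest of the proof uses only the following property of (V2)–(V5).

> **Locality.** The value is a function of the values $val(G',\varphi')$, where $G'$ ranges over the results of one step and $\varphi'$ over $\mathbb B$. This function depends only on $\varphi$ and on the selected atom up to renaming. It depends on the depth of that atom only through whether the depth is 0.

### Types of subgoals

Let $\mathcal C$ be the set of constants of the input, and let $k\ge1$ bound the arities. Let $V$ be a set of at most $k$ variables. An **update** of $V$ is a non-empty idempotent substitution $\sigma$ that maps some variables of $V$ into $V\cup\mathcal C$. Put $V_\sigma=V\setminus dom(\sigma)$, so that $|V_\sigma|<|V|$. Together with the empty substitution, there are at most $s=(k+|\mathcal C|)^k$ updates.

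Without function symbols, an mgu just picks a representative of each class of identified terms. When working relative to $V$, we pick a constant if the class has one. Otherwise we pick the first variable of $V$ in the class, if there is one. Clauses are renamed apart from $V$ as well. The restriction of the mgu to $V$ is then either empty or an update. In the first case we call the step **silent**.

A **block** is a query without $ans$. Its **status** is *active* if it has a ready atom, and otherwise *empty* or *waiting*. We define its **type** $tp_V(G)$ by induction on $|V|$.

1. The **face** of $G$ consists of its status and of the types $tp_{V_\sigma}(G\sigma)$ for all updates $\sigma$.
2. An **exit** is either a pair $(\varphi,f)$, where $f$ is the face of a non-active block, or a triple $(\varphi,\sigma,\tau)$, where $\sigma$ is an update and $\tau$ is a type over $V_\sigma$. In both cases $\varphi\in\mathbb B$.
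3. For a function $h$ from exits to $\mathbb B$, define $val_h(G,\varphi)$ by induction on weight. If $G$ is not active and has face $f$, it is $h(\varphi,f)$. Otherwise apply (V2)–(V5) to $G$ alone. In place of $val(G',\varphi')$ use $val_h(G',\varphi')$ after a silent step, and $h(\varphi',\sigma,tp_{V_\sigma}(G'))$ after a step with update $\sigma$.
4. The type $tp_V(G)$ consists of the face of $G$ and the map $(h,\varphi)\mapsto val_h(G,\varphi)$.

Types do not depend on the names of variables outside $V$. The type of a non-active block is determined by its face.

Put $t_{-1}=1$. For $|V|\le j$, the numbers of exits and of types are at most
$$x_j=3\,(3t_{j-1}^{\,s}+s\,t_{j-1}),\qquad t_j=3t_{j-1}^{\,s}\cdot3^{\,3\cdot3^{x_j}} .$$
So $t_k$ is bounded by $O(k)$ exponentials applied to the input size.

A **context** is a pair of queries $L,R$, with the $ans$ atom at the end of $R$. A block **fits** it over $V$ if all the variables that the block shares with $L,R$ are in $V$.

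**Lemma 12.** If $G$ and $G'$ fit $L,R$ over $V$, and $tp_V(G)=tp_V(G')$, then for all $\varphi$
$$val((L,G,R),\varphi)=val((L,G',R),\varphi).$$

*Proof.* We use induction on $|V|$, and for equal $|V|$ on the weight of the context. The two blocks have the same status.

*Case 1: $L$ has a ready atom, or the blocks are not active.* If no atom is ready, (V1) gives equal values. Otherwise the same atom of the context is selected in both queries. Consider a step on it. By fitting, its mgu acts on $G$ and $G'$ as its restriction to $V$ does.

If the step is silent, the blocks are unchanged and fit the new context, which has smaller weight. If it has update $\sigma$, then $G\sigma$ and $G'\sigma$ fit the new context over $V_\sigma$. They have the same type, because $G$ and $G'$ have the same face. In either case the induction hypothesis gives equal values after the step, for every $\varphi'$. Locality gives the claim.

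*Case 2: $L$ has no ready atom and the blocks are active.* Define $h$ on exits as follows.

- If $H$ is a non-active block with face $f$ that fits $L,R$ over $V$, put $h(\varphi',f)=val((L,H,R),\varphi')$. By Case 1, this does not depend on the choice of $H$.
- If $H$ has type $\tau$ over $V_\sigma$ and fits $L\sigma,R\sigma$ over $V_\sigma$, put $h(\varphi',\sigma,\tau)=val((L\sigma,H,R\sigma),\varphi')$. By the induction on $|V|$, this does not depend on the choice of $H$.

Put $h=0$ on any remaining exits. We claim that every block $H$ fitting $L,R$ over $V$ satisfies
$$val((L,H,R),\varphi)=val_h(H,\varphi).$$
Use induction on the weight of $H$. For a non-active $H$ this is the definition of $h$. For an active $H$, the selected atom lies in $H$, since $L$ has no ready atom. A silent step leaves $L,R$ unchanged, and the induction hypothesis applies. A step with update $\sigma$ changes the context to $L\sigma,R\sigma$, and the second part of the definition of $h$ applies. Locality completes the induction.

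As $val_h(G,\varphi)=val_h(G',\varphi)$, the lemma follows. ∎

Write $d\sim e$ if, for all atoms $p(\bar t)$, contexts $L,R$ and $\varphi\in\mathbb B$,
$$val((L,p^d(\bar t),R),\varphi)=val((L,p^e(\bar t),R),\varphi).$$

**Lemma 13.** If $d\sim e$ then $d+1\sim e+1$.

*Proof.* Compare $L,p^{d+1}(\bar t),R$ with $L,p^{e+1}(\bar t),R$, by induction on the weight of the context, for all $\bar t$ at once. If no atom is ready, both values are $\varphi$. If an atom of the context is selected, apply the induction hypothesis to the results of the step, and use locality.

If the displayed atom is selected, corresponding resolvents differ only in the depths of the new body atoms. Since $d\sim e$, these depths can be changed one at a time without affecting the value. Locality applies again. ∎

*Proof of Th. 9.* Let $\pi$ be the number of predicates. Up to renaming there are at most $\pi s$ atoms $p(\bar t)$. Suppose that, for each of them, $p^d(\bar t)$ and $p^e(\bar t)$ have the same type over $vars(\bar t)$. Then $d\sim e$ by Lemma 12. So $\sim$ has at most $N=t_k^{\,\pi s}$ classes.

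Hence $d\sim e$ for some $d<e\le N$. By Lemma 13, $m\sim m-(e-d)$ for every $m\ge e$. So each number is equivalent to one not exceeding $N$, and every value of the sequence $v_0,v_1,\dots$ occurs among $v_0,\dots,v_N$.

By Lemmas 3 and 11, computing these values for each required instance decides all three problems. The time is elementary in $N$ and the input size. This gives membership in TOWER, and an elementary bound for fixed $k$.

Now suppose that there are no delays. Once started, a block runs without interruption, so a simpler type suffices. For an atom with variables $V$, apply (V2)–(V5) to it alone until the block is empty. At that point return $h(\varphi',\sigma)$, where $\sigma$ is the accumulated substitution on $V$. The *simple type* is the resulting map from pairs $(h,\varphi)$ to $\mathbb B$. There are at most $3^{3\cdot3^{3s}}$ simple types.

If $p^d(\bar t)$ and $p^e(\bar t)$ have the same simple type for all $p(\bar t)$, then $d\sim e$. Indeed, while $L$ is non-empty all steps take place in $L$ and merely instantiate $\bar t$, so induction on the weight of $L$ applies. When $L$ is empty, take $h(\varphi',\sigma)=val(R\sigma,\varphi')$. Thus $N$ can be replaced by an elementary bound. ∎

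### Unary predicates

*Proof of Prop. 6.* We use standard arguments for well-structured systems [8]. Write $G\sqsubseteq G'$ if a variant of $G$ is a sub-multiset of $G'$. Up to order and renaming, a query consists of a multiset of ground atoms and, for each variable, a vector counting the predicates applied to it. So $\sqsubseteq$ is a well-quasi-order, by the lemmas of Dickson and Higman.

If $G\sqsubseteq G'$, Pruner can copy in $G'$ any move in $G$. The replies are the same, and the results are again related by $\sqsubseteq$.

Hence the set $W_m$ of queries from which Pruner can force a loss within $m$ moves is upward closed. With $c$ clauses in all, such a strategy selects at most $(c+1)^m$ atoms of the starting query, over all its plays. The other atoms can be deleted. So the minimal elements of $W_m$ are computable, and $W_m=W_{m+1}$ can be tested. By the well-quasi-order property, equality holds for some $m$. The sequence is constant from then on, as $W_m$ determines $W_{m+1}$. This decides semi-completeness.

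Completeness is semi-decidable by Lemma 3. We show that its complement is too. The set of queries from which Prover cannot force a win is upward closed, so it is the upward closure ${\uparrow}B$ of a finite set $B$. The elements of $B$ are non-empty, and each has a move all of whose results lie in ${\uparrow}B$.

Conversely, for any finite $B$ with this checkable property, Pruner can avoid a win from every query in ${\uparrow}B$. So it suffices to enumerate finite sets $B$ and look for one with this property and with $Q\in{\uparrow}B$. ∎
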